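\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\ba}{{\bm a}}
\newcommand{\be}{{\bm e}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\db}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Cost of Sample Reuse in the\\
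Stochastic Alternating Least Squares Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Alternating Least Squares (SALS) fits a regularized canonical
decomposition to the mean of a random tensor, using each batch of samples to
update all the factors in turn. We determine the worst-case cost of this reuse.
Consider tensors of order $p\ge3$ and side length $n$, with bounded mean and
initial guess, fixed weak regularization, and gradient noise of variance
$\sigma^2\le1$. The number of samples that SALS needs to reach a fixed small
gradient norm, without appreciably raising the objective, has exact order
$1+\sigma^2n^{1-2^{1-p}}$. The lower bound allows adaptive batch sizes and
adaptive step sizes in $(0,1]$ common to the blocks. If each factor receives its
own sample, the cost is independent of $n$. We also find the exact exponent of
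$n$ when any finite higher moment of the noise is bounded. It is never smaller
than $(2^{p-1}-1)/(2^p-1)$.
\end{abstract}

\section{Introduction}
Tensor data often arrive as a stream of samples whose average is the object of
interest. Co-occurrence counts collected from documents are a typical case. A
canonical (CP) decomposition of the average expresses it through a few rank-one
terms \cite{KB}, and is usually computed by alternating least squares (ALS)
\cite{CC}. The stochastic version of this method, SALS, was proposed by Maehara,
Hayashi, and Kawarabayashi \cite{MHK}. It draws a batch, sweeps through the $p$
factor matrices, and moves each one toward the solution of a regularized least
squares problem for that batch.

Cao, Das, Oeding, and van Wyk \cite[Theorem 3.15]{CDOW} proved that the block
gradients along SALS tend to zero in mean square, provided that the samples are
bounded and the steps are of order $1/k$. Their main obstacle is that the later
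blocks of a sweep see a batch on which the iterate already depends. They bound
the resulting bias by a multiple of the step size \cite[Lemma 3.12]{CDOW},
following the approach of Xu and Yin \cite[Assumption 1 and Remark 1]{XY} to
block stochastic gradient methods. In both papers the multiple is obtained from
the regularity of individual samples, which for CP decomposition means the norm
of the sampled tensor. An unbiased method would need only the variance of the
stochastic gradient. The squared norm of the noise can exceed this variance by a
factor $n^{p-1}$, where $n$ is the side length. It is therefore natural to ask
whether the analysis of SALS can be based on the variance alone, with constants
that do not depend on $n$.

Other work bears on this question without answering it. Analyses of alternating
minimization often avoid the dependence by drawing new data for every update
\cite{JNS}. Cai, Song, Wright, and Diakonikolas \cite{CSWD} give nonasymptotic
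upper bounds for a cyclic method with variance reduction. Lower bounds caused by
data reuse are known for full-batch and multi-pass methods on nonsmooth convex
problems \cite{ACKL,VKL}. Those constructions store information about the samples
in the iterate, and so does ours, but they use specially designed losses and
repeated passes over the data. We know of no earlier lower bound for the reuse
that occurs inside one sweep of a single-pass method.

We show that the answer is negative, and we find the exact dependence on $n$. Let
$p\ge3$, and let $\sigma\le1$ bound the gradient noise in $L^q$, where
$2\le q<\infty$. Put
\begin{equation}\label{eq:Nstar}
\theta=\frac12-\frac1{2^p},\qquad \bar q=\min\{q,2^p\},\qquad
N_*=\big(\sigma n^{\theta}\big)^{\bar q/(\bar q-1)}.
\end{equation}
Fix the regularization parameter, bounds on the mean tensor and the initial
guess, a tolerance, and a failure probability. With a suitable constant step,
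SALS reaches an approximately stationary point that is essentially no worse than
its initial guess within $O(1+N_*)$ samples, for every rank and every such
tensor. Conversely, for weak regularization and a small tolerance, there is a
bounded random tensor with rank-one mean on which $\Omega(N_*)$ samples are
necessary. This holds however the batch sizes and the steps are adapted to the
past, as long as each step lies in $(0,1]$ and is common to the blocks. Drawing a
new sample for each block reduces the cost to $O(1)$. For third-order tensors and
$\sigma=1$, the price of reuse is thus $n^{3/4}$ under a variance bound, and
$n^{3/7}$ under a bound on the eighth or any higher finite moment.

Both bounds reflect one mechanism. Each block update increases the correlation of
the iterate with the current noise, and the next update multiplies together all
the correlations created so far. The exponent of the amplification therefore
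doubles from block to block. Similar algebra underlies the superlinear
convergence of ALS on orthogonally decomposable tensors \cite{HINW}. Here it
makes the method fit the noise.

Section~\ref{sec:problem} describes the algorithm and the measure of noise.
Section~\ref{sec:upper} proves the upper bound (Theorem~\ref{thm:upper}), and
Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}). In
Section~\ref{sec:complexity} we combine them, find the critical batch size for
the steps $1/k$, and give an example with sparse nonnegative samples.
Section~\ref{sec:conclusion} lists the questions that remain.

\section{Notation and Problem Description}\label{sec:problem}
Our notation is close to that of \cite{CDOW}. The Frobenius norm is $\|\cdot\|$,
the spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a
random variable. The symbols $\circ$ and $\odot$ denote the outer and the
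Khatri--Rao product. Throughout, $p\ge3$ and $\lambda>0$.

Let $\X$ be a random tensor in $\R^{n_1\times\dots\times n_p}$ with mean $\bar\X$,
and let $n=\max_in_i$. A point $\x=(A_1,\dots,A_p)$ consists of factor matrices
$A_i\in\R^{n_i\times r}$ with columns $\ba_{i,l}$. It represents the tensor
$\db{\x}=\sum_{l=1}^r\ba_{1,l}\circ\dots\circ\ba_{p,l}$. Up to an additive
constant, the regularized mean squared error is
\[
F(\x)=\frac12\|\bar\X-\db{\x}\|^2+\frac\lambda2\|\x\|^2 .
\]
Let $\Theta_i=A_p\odot\dots\odot A_{i+1}\odot A_{i-1}\odot\dots\odot A_1$ and
$H_i=\Theta_i^T\Theta_i+\lambda I_r$. Then $F$ is quadratic in $A_i$, with
gradient $\nabla_iF=A_iH_i-\bar\X_{(i)}\Theta_i$, where the subscript $(i)$
denotes matricization along mode $i$.

If a sample is substituted for $\bar\X$, the error in this gradient is
$-\cE_{(i)}\Theta_i$, where $\cE=\X-\bar\X$. For $2\le q<\infty$ we define the
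\emph{noise level}
\begin{equation}\label{eq:sigma}
\sigma_q(\X)=\max_i\ \sup_{\|\bu_j\|\le1}\
\Big\|\,\|\cE(\bu_1,\dots,\bu_{i-1},\,\cdot\,,\bu_{i+1},\dots,\bu_p)\|\,\Big\|_{L^q},
\end{equation}
in which $\cE$ is contracted with deterministic vectors in all modes but one. By
Minkowski's inequality,
\begin{equation}\label{eq:variance}
\big\|\,\|\cE_{(i)}\Theta_i\|\,\big\|_{L^q}\le\sigma_q(\X)\,\|\Theta_i\|
\qquad\text{for every deterministic }\x ,
\end{equation}
and no smaller constant has this property. A bound on $\sigma_2$ is thus the
usual assumption of bounded gradient variance. The average of $m$ independent
samples has noise level at most $\sigma_q(\X)$, and exactly
$\sigma_2(\X)/\sqrt m$ when $q=2$.

Given an initial guess $\x^1$, we call $\x$ an \emph{$\epsilon$-solution} if
\[
\|\nabla F(\x)\|\le\epsilon\qquad\text{and}\qquad F(\x)\le F(\x^1)+\epsilon .
\]
Some condition of the second kind is needed, because the origin is stationary for
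every tensor.

\subsection{The Stochastic Alternating Least Squares Method}

\begin{algorithm}[SALS]\label{alg:sals}
Start from a deterministic $\x^1$. For $k=1,2,\dots$, perform the following
\emph{sweep}.
\begin{enumerate}
\item Choose a step size $\alpha_k\in(0,1]$ and a batch size $m_k\ge1$.
\item Draw $m_k$ new independent samples of $\X$, and let $\tilde\X^k$ be their
average.
\item For $i=1,\dots,p$, set
\[
A_i^{k+1}=(1-\alpha_k)A_i^k+\alpha_k\,\tilde\X^k_{(i)}\Theta_iH_i^{-1},
\]
with $\Theta_i$ and $H_i$ evaluated at
$(A_1^{k+1},\dots,A_{i-1}^{k+1},A_i^k,\dots,A_p^k)$.
\end{enumerate}
\end{algorithm}

Let $\F^k$ be the $\sigma$-algebra generated by the draws of the first $k$
sweeps. A \emph{schedule} is any choice of $\alpha_k$ and $m_k$ that is
$\F^{k-1}$-measurable. For comparison we also consider the \emph{resampled
method}, which repeats line 2 before each of the $p$ block updates.

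\begin{remark}
In \cite{CDOW} the steps may be as large as $2$ and may differ between blocks by
a bounded factor. We use one step in $(0,1]$ per sweep, which includes the choice
$\alpha_k=1/k$ of their experiments. A lower bound requires some relation between
the steps of different blocks. Otherwise one could make all but one of them
negligible in each sweep, and so imitate the resampled method.
\end{remark}

\section{Convergence Analysis}\label{sec:upper}
In this section the format and the rank are arbitrary, and the schedule is
deterministic.

\begin{assumption}\label{ass:main}
We have $\|\bar\X\|\le R$, $\|\x^1\|\le R$, and $\sigma_q(\X)\le\sigma$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that depend only on
$p,q,\lambda,R$, and that may change from line to line. In particular they do not
depend on $n$ or $r$. Let $\mathcal L=\{\x:F(\x)\le F(\x^1)+1\}$. Since
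$\|A\odot B\|\le\|A\|\|B\|$, we have $\|\db{\x}\|\le\prod_i\|A_i\|$. Hence
$F(\x^1)\le C$, and $\|\x\|\le C$ on $\mathcal L$.

\subsection{Regularity Estimates}
We regard a sweep as a perturbation of the sweep that uses $\bar\X$. Fix
$\x\in\mathcal L$ and $\alpha\in(0,1]$. For matrices $U=(U_1,\dots,U_p)$, define
$\x(U)=(A_1(U),\dots,A_p(U))$ recursively by
\[
A_i(U)=(1-\alpha)A_i+\alpha\,\bar\X_{(i)}\Theta_i(U)H_i(U)^{-1}+U_i ,
\]
where $\Theta_i(U)$ and $H_i(U)$ are evaluated at
$(A_1(U),\dots,A_{i-1}(U),A_i,\dots,A_p)$.

\begin{lemma}\label{lem:sweep}
If $\|U_j\|\le1$ for all $j<i$, then $\|\Theta_i(U)\|\le C$ and
\begin{equation}\label{eq:lip}
\|A_i(U)-A_i(0)\|\le C\max_{j\le i}\|U_j\|,\qquad
\|H_i(U)^{-1}-H_i(0)^{-1}\|_2\le C\max_{j<i}\|U_j\| ,
\end{equation}
where an empty maximum is zero. Moreover, there are matrices $W_i$, independent
of $U$ and of norm at most $C$, such that
\begin{equation}\label{eq:descent}
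F(\x(U))\le F(\x)-c\alpha\|\nabla F(\x)\|^2+\sum_i\ip{W_i}{U_i}+C\sum_i\|U_i\|^2
\end{equation}
whenever $\max_i\|U_i\|\le1$.
\end{lemma}

\begin{proof}
The maps $\x\mapsto\Theta_i$ and $\x\mapsto\db{\x}$ are multilinear of norm at
most one. Also $\|H_i^{-1}\|_2\le1/\lambda$, and the differential of $H_i^{-1}$
is $-H_i^{-1}(dH_i)H_i^{-1}$. So on any ball the maps $F$, $\Theta_i$,
$\bar\X_{(i)}\Theta_iH_i^{-1}$, and $H_i^{-1}$ (the last in spectral norm) are
bounded, together with two derivatives, in terms of $p,\lambda,R$ and the radius.
By the chain rule and induction on $i$, the functions $A_i(U)$ and $F(\x(U))$ and
their first two derivatives are bounded by $C$ on the set $\max_j\|U_j\|\le1$.
Since $A_i(U)-U_i$, $\Theta_i(U)$, and $H_i(U)$ depend only on
$U_1,\dots,U_{i-1}$, the first assertions follow. Taylor's theorem at $U=0$ then
reduces \eqref{eq:descent} to the case $U=0$.

In that case block $i$ moves by $-\alpha g_iH_i(0)^{-1}$, where $g_i$ is
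$\nabla_iF$ at the current sub-iterate. The objective decreases by
\[
(\alpha-\alpha^2/2)\ip{g_i}{g_iH_i(0)^{-1}}\ge c\alpha\|g_i\|^2 .
\]
The sub-iterate is within $\lambda^{-1}\sum_{j<i}\|g_j\|$ of $\x$, so
$\|\nabla_iF(\x)\|\le C\sum_{j\le i}\|g_j\|$. Summing over $i$ completes the
proof.
\end{proof}

Once a factor depends on the noise, \eqref{eq:variance} no longer applies to it.
We then leave its mode uncontracted, which costs a factor $\sqrt n$. Let
$B=(B_1,\dots,B_p)$ be factor matrices and let $S\subseteq\{1,\dots,p\}$ be
nonempty. Write $\cE[S,B,l]$ for the contraction of $\cE$ with the $l$-th column
of $B_j$ in every mode $j\notin S$. Put
\[
|\cE|_{S,B}=\Big(\sum_{l=1}^r\|\cE[S,B,l]\|^2\Big)^{1/2}
\]
if $|S|<p$, and $|\cE|_{S,B}=\|\cE\|$ if $|S|=p$.

\begin{lemma}\label{lem:slices}
For deterministic $B$,
\begin{equation}\label{eq:slice}
\big\|\,|\cE|_{S,B}\big\|_{L^q}\le n^{(|S|-1)/2}\,\sigma_q(\X)\prod_{j\notin S}\|B_j\| .
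\end{equation}
Next, let $i\notin S$, and let $\Theta_{i,S}$ be the product $\Theta_i$ formed
from arbitrary matrices $\Delta_j$ for $j\in S$ and from $B_j$ otherwise. Then
\begin{equation}\label{eq:contract}
\|\cE_{(i)}\Theta_{i,S}\|\le|\cE|_{S\cup\{i\},B}\prod_{j\in S}\|\Delta_j\|,\qquad
|\ip{B_i}{\cE_{(i)}\Theta_{i,S}}|\le|\cE|_{S,B}\prod_{j\in S}\|\Delta_j\| .
\end{equation}
The first inequality also holds for $S=\emptyset$.
\end{lemma}

\begin{proof}
The tensor $\cE[S,B,l]$ consists of at most $n^{|S|-1}$ fibers. Each is a
contraction of the kind in \eqref{eq:sigma}, with coordinate vectors in $|S|-1$
modes. Now \eqref{eq:slice} follows from Minkowski's inequality in $L^{q/2}$ and
the fact that $\sum_l\prod_j\|\bm b_{j,l}\|^2\le\prod_j\|B_j\|^2$ for any
nonempty set of indices $j$.

The $l$-th column of $\cE_{(i)}\Theta_{i,S}$ has norm at most
$\|\cE[S\cup\{i\},B,l]\|\prod_{j\in S}\|\Delta_j\be_l\|$. Its inner product with
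the $l$-th column of $B_i$ is at most
$\|\cE[S,B,l]\|\prod_{j\in S}\|\Delta_j\be_l\|$ in absolute value. The same fact
and the Cauchy--Schwarz inequality give \eqref{eq:contract}. For $S=\emptyset$
the first inequality is an identity.
\end{proof}

\subsection{The Effect of One Batch}
Let $\sigma_k$ be a bound on the noise level of an average of $m_k$ samples. We
may take $\sigma_k=\sigma$ in general, and $\sigma_k=\sigma/\sqrt{m_k}$ when
$q=2$. With $\theta$ and $\bar q$ as in \eqref{eq:Nstar}, define
\[
\nu_k=\begin{cases}
(\alpha_k\sigma_k)^2+(n^\theta\alpha_k\sigma_k)^{\bar q}&\text{for SALS},\\
(\alpha_k\sigma_k)^2&\text{for the resampled method}.
\end{cases}
\]
The case of the resampled method is a standard argument, which we include for
comparison.

\begin{lemma}\label{lem:batch}
On the event $\x^k\in\mathcal L$ there are $\F^k$-measurable variables $\xi_k$
and $\rho_k\ge0$ such that
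\[
\E[\xi_k\mid\F^{k-1}]=0,\qquad
\E\big[\xi_k^2+\min\{1,\rho_k^2\}\mid\F^{k-1}\big]\le C\nu_k ,
\]
and such that $\rho_k\le c$ implies
\[
F(\x^{k+1})\le F(\x^k)-c\alpha_k\|\nabla F(\x^k)\|^2+\xi_k+C\rho_k^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\F^{k-1}$, and take $\x=\x^k$ and $\alpha=\alpha_k$ in
Lemma~\ref{lem:sweep}. Then $\x^{k+1}=\x(U)$ with
\[
U_i=\alpha\,\cE_{(i)}\Theta_i(U)H_i(U)^{-1},
\]
where $\cE$ now denotes the centered average of the batch used by block $i$.

For the resampled method, let $\tilde U_i=U_i$ if $\|U_j\|\le1$ for all $j<i$,
and let $\tilde U_i=0$ otherwise. Given the earlier batches, $\tilde U_i$ has
mean zero, and its second moment is at most $C\alpha^2\sigma_k^2$ by
\eqref{eq:variance}. Take $\xi_k=\sum_i\ip{W_i}{\tilde U_i}$ and
$\rho_k^2=\sum_i\|\tilde U_i\|^2$. If $\rho_k\le1$, then $\tilde U=U$ by
induction on $i$, and \eqref{eq:descent} gives the result.

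For SALS the same $\cE$ occurs in every block. Define
\begin{gather*}
B^i=\big(A_1(0),\dots,A_{i-1}(0),\ W_iH_i(0)^{-1},\ A_{i+1},\dots,A_p\big),\\
\zeta=\alpha\max_i\max_{S\ne\emptyset}n^{-(|S|-1)/2}|\cE|_{S,B^i}.
\end{gather*}
The matrices in $B^i$ do not depend on $\cE$ and have norm at most $C$. Hence
$\|\zeta\|_{L^q}\le C\alpha\sigma_k$ by \eqref{eq:slice}. Let
$\Delta_j=A_j(U)-A_j(0)$ and $P_i=\prod_{j<i}(1+\sqrt n\|\Delta_j\|)$. By
multilinearity, $\Theta_i(U)=\sum_{S\subseteq\{1,\dots,i-1\}}\Theta_{i,S}$, and
the term with $S=\emptyset$ is $\Theta_i(0)$. Summing \eqref{eq:contract} over
$S$, with $B=B^i$, we get
\begin{align}
\alpha\|\cE_{(i)}\Theta_i(U)\|&\le\zeta P_i,\label{eq:size}\\
\alpha\big|\ip{W_iH_i(0)^{-1}}{\cE_{(i)}(\Theta_i(U)-\Theta_i(0))}\big|
&\le\frac{\zeta(P_i-1)}{\sqrt n}\le\zeta P_i\sum_{j<i}\|\Delta_j\|.\label{eq:bias}
\end{align}

Put $\omega_i=\zeta(1+\sqrt n\zeta)^{2^{i-1}-1}$, which is nondecreasing in $i$,
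and take $\rho_k=\omega_p$. We claim that if $\rho_k\le c$, then
\begin{equation}\label{eq:doubling}
\zeta P_i+\|U_i\|+\|\Delta_i\|\le C\omega_i\le1,\qquad i=1,\dots,p .
\end{equation}
Suppose this holds for all $j<i$. Then
$1+\sqrt n\|\Delta_j\|\le C(1+\sqrt n\zeta)^{2^{j-1}}$ for these $j$, and
multiplying these inequalities gives $\zeta P_i\le C\omega_i$. By
\eqref{eq:size}, $\|U_i\|\le\zeta P_i/\lambda$, and then \eqref{eq:lip} gives
$\|\Delta_i\|\le C\omega_i$. The constant is enlarged only $p$ times, so a
sufficiently small $c$ keeps $C\omega_i\le1$ throughout. This proves the claim.

Now take $\xi_k=\alpha\sum_i\ip{W_iH_i(0)^{-1}}{\cE_{(i)}\Theta_i(0)}$. It is
linear in $\cE$, so it has mean zero, and $|\xi_k|\le C\zeta$. The difference
$\sum_i\ip{W_i}{U_i}-\xi_k$ is the sum over $i$ of the term estimated in
\eqref{eq:bias} and the term
\[
\alpha\ip{W_i}{\cE_{(i)}\Theta_i(U)(H_i(U)^{-1}-H_i(0)^{-1})}.
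\]
When $\rho_k\le c$, both are at most $C\rho_k^2$ in absolute value, by
\eqref{eq:lip} and \eqref{eq:size}--\eqref{eq:doubling}. So \eqref{eq:descent}
gives the descent inequality. Finally,
\[
\rho_k^2\le C\big(\zeta^2+n^{2^{p-1}-1}\zeta^{2^p}\big)
=C\big(\zeta^2+(n^\theta\zeta)^{2^p}\big).
\]
Since $\min\{1,u^{2^p}\}\le u^{\bar q}$ for $u\ge0$, and $2\le\bar q\le q$, the
moment bound follows.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:main} hold, and run SALS or the resampled method with a
deterministic schedule for $K\le\infty$ sweeps. Let $V=\sum_{k\le K}\nu_k$ and
$0<\epsilon\le1$. With probability at least $1-CV/\epsilon^2$,
\begin{equation}\label{eq:main}
F(\x^{k+1})+c\sum_{j\le k}\alpha_j\|\nabla F(\x^j)\|^2\le F(\x^1)+\epsilon
\qquad\text{for every finite }k\le K .
\end{equation}
\end{theorem}

\begin{proof}
Set $\xi_k=\rho_k=0$ when $\x^k\notin\mathcal L$. By Doob's inequality, the
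partial sums of the $\xi_k$ stay below $\epsilon/2$ except with probability
$CV/\epsilon^2$. By Markov's inequality,
$\sum_k\min\{1,\rho_k^2\}\le c'\epsilon$ except with probability
$CV/(c'\epsilon)$. Choose the constant $c'$ so small that this event forces
$\rho_k\le c$ for all $k$ and $C\sum_k\rho_k^2\le\epsilon/2$, with $c$ and $C$ as
in Lemma~\ref{lem:batch}.

On the intersection of the two events we argue by induction. If
$\x^1,\dots,\x^k\in\mathcal L$, then summing the inequalities of
Lemma~\ref{lem:batch} gives \eqref{eq:main}, and \eqref{eq:main} implies
$\x^{k+1}\in\mathcal L$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let Assumption~\ref{ass:main} hold with $\sigma\le1$, and let
$\epsilon,\delta\in(0,1)$. There is a constant $C_0$, depending only on
$p,q,\lambda,R,\epsilon,\delta$, with the following property. With $m_k=1$ and a
suitable constant step, one of the SALS iterates computed from at most
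$C_0(1+N_*)$ samples is an $\epsilon$-solution with probability at least
$1-\delta$. For the resampled method, $C_0$ samples suffice.
\end{corollary}

\begin{proof}
Take $K\ge T$ sweeps with $\alpha_k=T/K$, where $T=C/\epsilon^2$ and $C$ is
large. Since $F\ge0$ and $F(\x^1)$ is bounded by a constant, \eqref{eq:main}
implies that one of $\x^1,\dots,\x^K$ is an $\epsilon$-solution. For SALS,
\[
V\le T^2/K+T^{\bar q}(N_*/K)^{\bar q-1}.
\]
For the resampled method only the first term is present, and $pK$ samples are
used. In either case, choose $K$ so that the failure probability in
Theorem~\ref{thm:upper} is at most $\delta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now take $r=1$ and $n_1=\dots=n_p=n=d+1$, with coordinates numbered
$0,\dots,d$. The random tensors of this section have the form
\begin{equation}\label{eq:split}
\X=\be_0\circ\dots\circ\be_0+\Y,
\end{equation}
where $\Y$ vanishes at every entry that has a zero index. Write the factors as
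$\ba_i=(s_i,\y_i)$, with a \emph{signal coordinate} $s_i\in\R$ and
$\y_i\in\R^d$. The signal coordinates are updated by
\begin{equation}\label{eq:signal}
s_i^{k+1}=(1-\alpha_k)s_i^k+\alpha_k\hat s_i,\qquad
\hat s_i=\frac1{D_i}\prod_{j\ne i}s_j,\qquad
D_i=\lambda+\prod_{j\ne i}\|\ba_j\|^2,
\end{equation}
where $\hat s_i$ and $D_i$ are evaluated at the current sub-iterate. The noise
affects them only through $D_i$.

Assume that $\|\x^1\|\le R$ with $R\ge1$, and fix $\epsilon\in(0,1)$. Define
\[
M=\max\{R,\lambda^{-1/2}\},\qquad \beta=\min\{\epsilon,\lambda/2\},\qquad
\tau=\frac{\beta}{2M+2M^{p-1}/\lambda}\le\frac12 .
\]
Since $\|\Theta_i\|/D_i\le M/2$, we have $|s_i^k|\le M$ for all $i$ and $k$.

\subsection{Loss of the Signal}
The first lemma is deterministic. It shows that one large factor, other than the
first, shrinks all the signal coordinates before it has time to decay.

\begin{lemma}\label{lem:loss}
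Let $\Gamma\ge2M/\tau^3$ and $\Pi_j=\prod_{j'=k_0}^{j-1}(1-\alpha_{j'})$. Suppose
that for some $l\ge2$ and $k\ge k_0$,
\[
\|\y_l^j\|\ge\tfrac12\Gamma\,\Pi_j\qquad\text{for }k_0\le j\le k .
\]
If $\Pi_k\ge\tau^2$, then $\|\y_l^k\|\ge2M$. If $\Pi_k<\tau^2$, then
$\max_i|s_i^j|\le\beta$ for all $j\ge k$, and $s_i^j\to0$ for every $i$ provided
that $\sum_j\alpha_j=\infty$.
\end{lemma}

\begin{proof}
If $j\le k$ and $\Pi_j\ge\tau^2$, then $\|\y_l^j\|\ge M/\tau\ge2M$. This proves
the first assertion.

For the second, let $k_1\le k_2<k$ be the first indices with $\Pi_{k_1+1}<\tau$
and $\Pi_{k_2+1}<\tau^2$. In each sweep $j$ with $k_0\le j\le k_2$, block $1$ is
updated before block $l$. Therefore
\[
|\hat s_1|\le\frac{|s_l^j|}{\|\ba_l^j\|}\cdot\frac{\|\Theta_1\|}{D_1}\le M\tau .
\]
It follows that $|s_1^{j+1}|\le M\Pi_{j+1}+M\tau\le2M\tau\le\beta$ for
$k_1\le j\le k_2$. In those sweeps $|\hat s_i|\le2M^{p-1}\tau/\lambda$ for every
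$i\ge2$. Since $\prod_{j=k_1}^{k_2}(1-\alpha_j)=\Pi_{k_2+1}/\Pi_{k_1}<\tau$, we
obtain
\[
|s_i^{k_2+1}|\le M\tau+2M^{p-1}\tau/\lambda\le\beta .
\]
Finally, suppose that $s=\max_i|s_i^j|\le\beta$. By induction over the blocks,
$|\hat s_i|\le s^{p-1}/\lambda\le s/2$ throughout sweep $j$. Hence
$\max_i|s_i^{j+1}|\le(1-\alpha_j/2)s$, whatever the samples are.
\end{proof}

\subsection{Amplification of the Noise}
We now specialize \eqref{eq:split} to
\begin{equation}\label{eq:hard}
\Y=d^{(p-1)/2-\theta}\,G\ \bv_1\circ\dots\circ\bv_p .
\end{equation}
Here the $\bv_i$ are uniform on the unit sphere of $\R^d$, the amplitude $G\ge0$
is bounded, and all these variables are independent. Then $\E[\Y]=0$, so
\begin{equation}\label{eq:landscape}
F(\x)-F(\bm0)=-\prod_is_i+\frac12\prod_i\|\ba_i\|^2+\frac\lambda2\|\x\|^2,\qquad
\nabla_{\y_i}F=D_i\y_i .
\end{equation}
Number the samples $t=1,2,\dots$ in the order in which they are drawn, and write
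$G_t$ and $\bv_{i,t}$ for their ingredients. A sample of sweep $k$ has weight
$\eta_t=\alpha_k/m_k$. With the sum taken over the batch, the update of $\y_i$ is
\begin{gather}
\y_i^{k+1}=(1-\alpha_k)\y_i^k+\sum_tb_{i,t}\bv_{i,t},\label{eq:y}\\
b_{i,t}=\frac{\eta_tG_t\,d^{(p-1)/2-\theta}}{D_i}
\prod_{j<i}\ip{\y_j^{k+1}}{\bv_{j,t}}\prod_{j>i}\ip{\y_j^k}{\bv_{j,t}} .\label{eq:b}
\end{gather}

Fix a budget of $N$ samples, and let $k_*$ be the largest $k$ with
$m_1+\dots+m_{k-1}\le N$. Thus $\x^1,\dots,\x^{k_*}$ are the iterates computed
within the budget. Call sweep $k$, and its samples, \emph{early} if $k<k_*$ and
$\alpha_1+\dots+\alpha_{k-1}<1/2$. The early sweeps are $1,\dots,K$ for some
$K\ge0$. The events $\{k<k_*\}$ and $\{k\le K\}$ belong to $\F^{k-1}$. Let
$Q_{i,k}$ be the orthogonal projection onto the span of the vectors $\bv_{i,t}$
of sweep $k$.

The next lemma shows that later samples cannot cancel what earlier samples have
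added.

\begin{lemma}\label{lem:persist}
With probability at least $1-2pN/d$,
\begin{equation}\label{eq:persist}
\|\y_i^{k'}\|\ge\frac12\|\y_i^k\|\prod_{j=k}^{k'-1}(1-\alpha_j)
\qquad\text{for all $i$ and all }k\le k'\le k_*,
\end{equation}
and, if $K\ge1$,
\begin{equation}\label{eq:energy}
\sum_{k\le K}\|Q_{p,k}\y_p^{k+1}\|^2\le8\|\y_p^K\|^2+\|\y_p^{K+1}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_{i,k}=\|Q_{i,k}\y_i^k\|^2/\|\y_i^k\|^2$, with $0/0=0$. By \eqref{eq:y},
\begin{equation}\label{eq:pyth}
\|\y_i^{k+1}\|^2=(1-\alpha_k)^2(1-\chi_{i,k})\|\y_i^k\|^2+\|Q_{i,k}\y_i^{k+1}\|^2 .
\end{equation}
Rotation invariance gives $\E[\chi_{i,k}\mid\F^{k-1}]\le m_k/d$. So the sum of
the $\chi_{i,k}$ over all $i$ and all $k<k_*$ has mean at most $pN/d$, and it is
at most $1/2$ with the stated probability. On that event, every product of
distinct factors $1-\chi_{i,k}$ with $k<k_*$ is at least $1/2$. Iterating
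\eqref{eq:pyth} gives \eqref{eq:persist}. Since $\prod_{j<K}(1-\alpha_j)\ge1/2$,
it also gives
\[
\|\y_p^K\|^2\ge\frac18\sum_{k<K}\|Q_{p,k}\y_p^{k+1}\|^2 .
\]
The remaining term of \eqref{eq:energy} is at most $\|\y_p^{K+1}\|^2$.
\end{proof}

We next show that the doubling in \eqref{eq:doubling} is attained. For
$w\in(0,1]$ and $\Gamma,\Lambda\ge1$, put
\[
D=\lambda+(M^2+\Gamma^2)^{p-1},\qquad
c_1=\frac{(w/(4\Lambda))^{p-1}}{(2+4\Lambda\Gamma)D}.
\]

\begin{lemma}\label{lem:cascade}
Let $d\ge16\Lambda^2$. The samples of sweep $k$ can be labeled regular or
irregular, in an $\F^k$-measurable way, so that the following hold.
\begin{enumerate}
\item[(a)] Given $\F^{k-1}$ and the amplitudes of the batch, each sample is
irregular with probability at most $4p/\Lambda$.
\item[(b)] If $w/4\le\|\y_i^k\|\le\Gamma$ and $\|\y_i^{k+1}\|\le\Gamma$ for all
$i$, then every regular sample $t$ satisfies
\[
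\ip{\y_p^{k+1}}{\bv_{p,t}}^2\ge(c_1\eta_tG_t)^{2^p}-1/d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat\y_i=\y_i^k/\|\y_i^k\|$, or a fixed unit vector if $\y_i^k=\bm0$. Write
$\bv_{i,t}=\gamma_{i,t}\hat\y_i+\bv_{i,t}^\perp$ with
$\bv_{i,t}^\perp\perp\hat\y_i$. Let
$\bh_{i,t}=\sum_{t'\ne t}b_{i,t'}\bv_{i,t'}^\perp$, where $t'$ runs over the
batch. Call $t$ regular if, for every $i$,
\[
\Lambda^{-1}\le\sqrt d\,|\gamma_{i,t}|\le\Lambda\qquad\text{and}\qquad
\sqrt d\,|\ip{\bh_{i,t}}{\bv_{i,t}^\perp}|\le\Lambda\|\bh_{i,t}\| .
\]

(a) The variable $\sqrt d\,\gamma_{i,t}$ has second moment $1$ and density at
most $1/\sqrt{2\pi}$. So the first condition fails with probability at most
$\Lambda^{-1}+\Lambda^{-2}$.

For the second condition, observe from \eqref{eq:y} and \eqref{eq:b} that blocks
$1,\dots,i-1$ involve the mode-$i$ vectors of the batch only through the numbers
$\gamma_{i,t'}$. The same is therefore true of the coefficients $b_{i,t'}$.
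Condition on $\F^{k-1}$ and on the whole batch except the direction of
$\bv_{i,t}^\perp$. Then $\bh_{i,t}$ is fixed, while that direction is uniform on
the unit sphere of a space of dimension $d-1$. By Chebyshev's inequality, the
second condition fails with probability at most $2\Lambda^{-2}$. A union bound
over $i$ proves (a).

(b) The component of $\y_i^{k+1}$ orthogonal to $\hat\y_i$ is
$\bh_{i,t}+b_{i,t}\bv_{i,t}^\perp$. Hence $\|\bh_{i,t}\|\le\Gamma+|b_{i,t}|$ and
\[
\ip{\y_i^{k+1}}{\bv_{i,t}}=\gamma_{i,t}\ip{\y_i^{k+1}}{\hat\y_i}
+\ip{\bh_{i,t}}{\bv_{i,t}^\perp}+(1-\gamma_{i,t}^2)\,b_{i,t}.
\]
Let $z_i=\sqrt d\,|\ip{\y_i^{k+1}}{\bv_{i,t}}|$. Regularity gives
\[
z_i\ge\Big(1-\frac{\Lambda^2}d-\frac\Lambda{\sqrt d}\Big)\sqrt d\,|b_{i,t}|-2\Lambda\Gamma
\ge\frac12\sqrt d\,|b_{i,t}|-2\Lambda\Gamma .
\]
In \eqref{eq:b} we have $D_i\le D$ and
$\sqrt d\,|\ip{\y_j^k}{\bv_{j,t}}|\ge w/(4\Lambda)$. Since $1/2-\theta=2^{-p}$,
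it follows that
\[
z_i\ge(1+2\Lambda\Gamma)\,u\prod_{j<i}z_j-2\Lambda\Gamma,
\qquad\text{where }u=c_1\eta_tG_t\,d^{2^{-p}} .
\]
If $u\ge1$, induction on $i$ gives $z_i\ge u\prod_{j<i}z_j\ge u^{2^{i-1}}$. Thus
$z_p^2\ge u^{2^p}-1$, and this inequality is trivial if $u<1$. Dividing it by $d$
proves (b).
\end{proof}

\subsection{Failure for Every Schedule}

\begin{theorem}\label{thm:lower}
Let $p\ge3$, $2\le q<\infty$, $\lambda>0$, $R\ge1$, $w\in(0,1]$, and
$\epsilon,\delta\in(0,1)$. There are constants $c_0,T_0>0$, depending only on
these parameters, with the following property. For every $n$, every
$\sigma\in(0,1]$, and every integer $N$ with $1\le N\le c_0N_*$, there is a
bounded random tensor of side length $n$ with
\[
\bar\X=\be_0\circ\dots\circ\be_0,\qquad \sigma_q(\X)\le\sigma .
\]
When SALS is run on this tensor with $r=1$, with any schedule, and from any
initial guess satisfying $\|\x^1\|\le R$ and $\min_i\|\y_i^1\|\ge w$, the
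following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Every iterate computed from at most $N$ samples satisfies
\[
\|\nabla F(\x^k)\|\ge\lambda w/4\qquad\text{or}\qquad F(\x^k)\ge F(\bm0)-\epsilon .
\]
\item[(ii)] If $\sum_{k<k_*}\alpha_k\ge T_0$ and $\sum_k\alpha_k=\infty$, then
$s_i^k\to0$ for every $i$, and consequently $\liminf_kF(\x^k)\ge F(\bm0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The tensor.} Let $\delta'=\delta/5$, and set
\[
\Gamma=\max\{2M/\tau^3,\ R+M/\delta'\},\qquad \Lambda=8p/\delta',\qquad
\mu=4\log(1/\delta')\ge4 .
\]
These determine $c_1$. Choose $L>0$ so that
\begin{equation}\label{eq:L}
\tfrac12(c_1L)^{2^p}>1+81\,\Gamma^2/\delta'^2 .
\end{equation}
Take the tensor given by \eqref{eq:split} and \eqref{eq:hard}, with
\[
G=\begin{cases}
2L\,N^{1-2^{-p}}&\text{if }q\ge2^p,\\
L\mu/\max\{Z,1/N\}&\text{if }q<2^p,
\end{cases}
\]
where $Z$ is uniform on $[0,1]$. In the second case
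$\E[G^q]\le2(L\mu)^qN^{q-1}$. In both cases, therefore, $\|G\|_{L^q}$ is at most
a constant times $N^{1-1/\bar q}$. A coordinate of a uniform unit vector has
$L^q$ norm $O(d^{-1/2})$, with a constant depending on $q$. So
\[
\sigma_q(\X)\le C'd^{-\theta}N^{1-1/\bar q},
\]
where $C'$ depends only on the parameters of the theorem.

Since $1\le N\le c_0N_*$ and $N_*\le n$, we can choose $c_0$ so small that
\[
\sigma_q(\X)\le\sigma,\qquad 2pN/d\le\delta',\qquad d\ge16\Lambda^2 .
\]

\emph{Five events.} For an early sample put $\phi_t=(\eta_tG_t/L)^{2^p}$, and put
$\phi_t=0$ for all other samples. Let $\mathcal A$ be the event
$\sum_{k\le K}\alpha_k\ge1/2$. We show that each of the following statements
fails with probability at most $\delta'$.
\begin{enumerate}
\item The conclusions of Lemma~\ref{lem:persist} hold. This follows from
$2pN/d\le\delta'$.

\item We have $\|\y_1^k\|\le\Gamma$ for all $k\le K+1$. Indeed, in the first
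block $\Theta_1$ is $\F^{k-1}$-measurable. By \eqref{eq:variance} and
$\sigma\le1$, the norm of the sum in \eqref{eq:y} has conditional mean at most
$\alpha_k\|\Theta_1\|/D_1\le\alpha_kM/2$. As $\sum_{k\le K}\alpha_k<3/2$, the
total of these norms over the early sweeps has mean at most $M$. Markov's
inequality bounds it by $M/\delta'$.

\item The matrix $J=[\bv_{p,1},\dots,\bv_{p,N}]$ satisfies
$\|J\|_2\le3/\delta'$. A $d\times N$ matrix of independent standard normal
entries has expected spectral norm at most $\sqrt d+\sqrt N$
\cite[Theorem 7.3.1]{Ver}. Such a matrix is obtained by multiplying the columns
of $J$ by independent lengths whose common mean is at least $\sqrt{2d/\pi}$.
Jensen's inequality and $N\le d$ give $\E\|J\|_2\le3$, and Markov's inequality
applies.

\item If $\mathcal A$ occurs, then $\sum_t\phi_t\ge1$. On $\mathcal A$ there are
at most $N$ early samples, and their weights sum to at least $1/2$. For
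$q\ge2^p$, the statement then follows from H\"older's inequality.

For $q<2^p$, call an early sample \emph{heavy} if $\eta_t\ge1/(4N)$. On
$\mathcal A$ the heavy samples have total weight at least $1/4$. A heavy sample
with $Z_t\le\mu\eta_t$ has $\phi_t\ge1$, because $\mu\ge4$. Now $\eta_t$ and the
heaviness of $t$ are determined before sample $t$ is drawn, and
$e^u\max\{1-u,0\}\le1$. So the products
\[
\prod_{t'\le t,\ t'\text{ heavy}}e^{\mu\eta_{t'}}\,\mathbf1\{Z_{t'}>\mu\eta_{t'}\}
\]
form a nonnegative supermartingale starting at $1$. If $\mathcal A$ occurs and
$\sum_t\phi_t<1$, its final value is at least $e^{\mu/4}=1/\delta'$. This has
probability at most $\delta'$.

\item If $\sum_t\phi_t\ge1$, then $\sum_{t\text{ regular}}\phi_t\ge1/2$. To see
this, let
\[
\phi_t'=\min\Big\{\phi_t,\ \max\Big\{0,\,1-\sum_{t'<t}\phi_{t'}\Big\}\Big\},
\]
so that $\sum_t\phi_t'=\min\{1,\sum_t\phi_t\}$. For a sample of sweep $k$, the
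number $\phi_t'$ is determined by $\F^{k-1}$ and the amplitudes of the batch. By
Lemma~\ref{lem:cascade}(a), the sum of $\phi_t'$ over the irregular samples has
mean at most $4p/\Lambda=\delta'/2$. It is therefore at most $1/2$, except with
probability $\delta'$.
\end{enumerate}
From now on we assume all five statements.

\emph{The case of little progress.} By \eqref{eq:persist}, $\|\y_i^k\|\ge w/4$
for all $i$ and all $k\le K$. For such iterates $\|\nabla F(\x^k)\|\ge\lambda w/4$
by \eqref{eq:landscape}. If $\mathcal A$ does not occur, then $k_*=K+1$ and the
same bounds hold for $k=k_*$. This proves (i) in that case, and (ii) is vacuous
as long as $T_0\ge1/2$.

\emph{A large factor appears.} Suppose that $\mathcal A$ occurs. We claim that
$\|\y_l^{k_0}\|>\Gamma$ for some $l$ and some $k_0\le K+1$. If not,
Lemma~\ref{lem:cascade}(b) applies to every early sweep. Write $k(t)$ for the
sweep that uses sample $t$. Statements 4 and 5 give the first inequality below,
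and statement 3 and \eqref{eq:energy} give the last:
\[
\frac12(c_1L)^{2^p}-\frac Nd
\le\sum_{t\text{ early}}\ip{\y_p^{k(t)+1}}{\bv_{p,t}}^2
\le\|J\|_2^2\sum_{k\le K}\|Q_{p,k}\y_p^{k+1}\|^2
\le\frac{81\,\Gamma^2}{\delta'^2}.
\]
This contradicts \eqref{eq:L} and proves the claim. By statement 2, $l\ge2$.

\emph{Conclusion.} The iterates with $k<k_0$ have $k\le K$, and were treated
above. For $k_0\le k\le k_*$, the hypothesis of Lemma~\ref{lem:loss} holds by
\eqref{eq:persist}. Hence either $\|\y_l^k\|\ge2M$ or $\max_i|s_i^k|\le\beta$. In
the first case \eqref{eq:landscape} gives
$F(\x^k)-F(\bm0)\ge-\frac12+2\lambda M^2\ge0$. In the second it gives
$F(\x^k)-F(\bm0)\ge-\beta^p\ge-\epsilon$. This proves (i).

For (ii), let $T_0=3/2+2\log(1/\tau)$. Since $\sum_{k<k_0}\alpha_k<3/2$, the
hypothesis of (ii) implies $\Pi_{k_*}<\tau^2$. Lemma~\ref{lem:loss} then gives
$s_i^k\to0$, and \eqref{eq:landscape} gives the bound on $F$.
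\end{proof}

\begin{remark}\label{rem:rank}
A rank-one term whose factors are all zero remains zero under
Algorithm~\ref{alg:sals} and does not affect the other terms. Padding the initial
guess with zero columns therefore extends the theorem to any $r$. Part (ii) is
consistent with the convergence theorem of \cite{CDOW}, since the origin is a
stationary point. It shows that this theorem cannot guarantee a useful limit.
\end{remark}

\section{Sample Complexity and Batch Size}\label{sec:complexity}
Throughout this section we assume that $\lambda<1/p$, and we take $R=\sqrt{2p}$.
Consider the initial guess $\ba_i^1=(1,\y_i^1)$ with $\|\y_i^1\|=w$. For the
tensor of Theorem~\ref{thm:lower}, \eqref{eq:landscape} gives
\[
F(\bm0)-F(\x^1)=1-\tfrac12(1+w^2)^p-\tfrac12p\lambda(1+w^2).
\]
Fix $w\in(0,1]$ so small that this number is positive. Let $\epsilon_0$ be the
smaller of $\lambda w/4$ and half of this number. If $\epsilon<\epsilon_0$, then
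neither alternative in Theorem~\ref{thm:lower}(i) is compatible with $\x^k$ being
an $\epsilon$-solution. In particular $\x^1$ is not one, so at least one sample
is always needed. Together with Corollary~\ref{cor:upper}, this gives the
following result.

\begin{corollary}\label{cor:exact}
Fix $p\ge3$, $2\le q<\infty$, $\lambda<1/p$, $0<\epsilon<\epsilon_0$, and
$0<\delta<1/2$. Let $n\ge2$ and $0<\sigma\le1$. In the worst case over
Assumption~\ref{ass:main}, the number of samples that the best schedule needs for
SALS to visit an $\epsilon$-solution with probability at least $1-\delta$ is
\[
\Theta(1+N_*),\qquad
N_*=\begin{cases}
\sigma^2\,n^{1-2^{1-p}},&q=2,\\[2pt]
\big(\sigma\,n^{1/2-2^{-p}}\big)^{q/(q-1)},&2<q<2^p,\\[2pt]
\sigma^{2^p/(2^p-1)}\,n^{(2^{p-1}-1)/(2^p-1)},&q\ge2^p .
\end{cases}
\]
The implied constants do not depend on $n$, $r$, or $\sigma$. For the resampled
method the corresponding number is $\Theta(1)$.
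\end{corollary}

For $q\ge2^p$ the amplitude $G$ is constant, and all samples have the same norm.
The gap between the two methods is thus not caused by rare outliers.

With the step sizes $\alpha_k=1/k$ used in \cite{CDOW}, the loss is permanent,
and it is governed by the batch size.

\begin{corollary}\label{cor:batch}
Let $q=2$, $0<\sigma\le1$, $\alpha_k=1/k$, and $m_k=m$. Fix
$\epsilon,\delta\in(0,1)$. There are constants $c_2,C_2>0$, independent of $n$,
$m$, and $\sigma$, for which the following statements about SALS hold.
\begin{enumerate}
\item[(a)] If $m\ge C_2\,\sigma^2n^{1-2^{1-p}}$ and Assumption~\ref{ass:main}
holds, then with probability at least $1-\delta$,
\[
\sup_kF(\x^k)\le F(\x^1)+\epsilon\qquad\text{and}\qquad
\liminf_k\|\nabla F(\x^k)\|=0 .
\]
\item[(b)] If $m\le c_2\,\sigma^2n^{1-2^{1-p}}$, then there are a bounded random
tensor and an initial guess satisfying Assumption~\ref{ass:main} for which, with
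probability at least $1-\delta$,
\[
\liminf_kF(\x^k)\ge F(\bm0)\ge F(\x^1)+2\epsilon_0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:upper} with $K=\infty$ and
$\sigma_k=\sigma/\sqrt m$. Then $V\le4\sigma^2n^{2\theta}/m$, and the statement
about the gradient follows from $\sum_k1/k=\infty$. For (b), choose $k'$ with
$\sum_{k\le k'}1/k\ge T_0$, let $c_2=c_0/k'$, and apply
Theorem~\ref{thm:lower}(ii) with $N=k'm$.
\end{proof}

In the sparse experiment of \cite[Section 4]{CDOW}, batches of size one made the
best use of the samples. Our last example shows that this need not happen, even
for nonnegative samples with only two nonzero entries.

\begin{example}[Sparsity]
Let $\Gamma=2M/\tau^3$, let $D$ be as in Section~\ref{sec:lower}, and let
$L=2\Gamma D/w^{p-1}$. In \eqref{eq:split} take
\[
\Y=L\,d^{(p-1)/2-\theta}\ \be_{j_1}\circ\dots\circ\be_{j_p},
\]
where the indices $j_i$ are independent and uniform on $\{1,\dots,d\}$. Direct
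computation gives $\sigma_2(\X)\le Ld^{-\theta}$ and
$\|\E[\Y]\|=Ld^{-1/2-\theta}$. Both tend to zero as $d\to\infty$. Start from
$s_i^1=1$ and $\y_i^1=wd^{-1/2}(1,\dots,1)$. Since $\E[\Y]$ is nonnegative, we
still have $F(\x^1)\le F(\bm0)-2\epsilon_0$.

Run SALS with $\alpha_k=1/k$ and $m_k=1$. The first sweep gives
$\y_i^2=b_i\be_{j_i}$, where
\[
\sqrt d\,b_i=\frac{L\,d^{2^{-p}}w^{p-i}}{D_i}\prod_{j<i}\big(\sqrt d\,b_j\big).
\]
If all $b_i\le\Gamma$, then $D_i\le D$, and induction yields
$b_p\ge(2\Gamma)^{2^{p-1}}>\Gamma$. So $b_l>\Gamma$ for some $l$. For large $d$
we have $b_1\le Ld^{-\theta}/\lambda\le\Gamma$, and hence $l\ge2$.

All samples and iterates are nonnegative, so
$\y_l^{k+1}\ge(1-\alpha_k)\y_l^k$ entrywise. Lemma~\ref{lem:loss} with $k_0=2$
now shows that $s_i^k\to0$ for \emph{every} sequence of samples. It follows that
\[
\liminf_kF(\x^k)\ge F(\bm0)-\tfrac12\|\E[\Y]\|^2 .
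\]

In contrast, Theorem~\ref{thm:upper} applies with $V=O(1/m)$ to SALS with batch
size $m$, and with $V=O(d^{-2\theta})$ to the resampled method with single
samples. A sufficiently large batch size that is independent of $d$ therefore
yields an $\epsilon$-solution with probability at least $1-\delta$. So does
resampling, when $d$ is large.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For tensors of order at least three and gradient noise level at most one, we
found the worst-case cost of using one batch for a whole sweep, at fixed accuracy
and fixed weak regularization. It is sublinear in the side length for every
order, although the squared norm of the noise may be as large as
$n^{p-1}\sigma^2$. It is nevertheless polynomial at every fixed noise level, and
neither adaptive batch sizes nor adaptive common step sizes in $(0,1]$ remove it.
A new sample for each block does remove it.

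We have not optimized the dependence on $\epsilon$, $\delta$, or $\lambda$. Our
lower bound does not cover steps that exceed one or differ between blocks. Nor
does it cover matrices, since for $p=2$ the origin does not attract the signal
coordinates under weak regularization. Finally, the result concerns the worst
case, and it would be useful to know which sampling models from applications
exhibit the same amplification.

\begin{thebibliography}{99}
\bibitem{ACKL} I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni, \emph{Never go full
batch (in stochastic convex optimization)}, arXiv:2107.00469, 2021.

\bibitem{CSWD} X.~Cai, C.~Song, S.~J.~Wright, and J.~Diakonikolas, \emph{Cyclic
block coordinate descent with variance reduction for composite nonconvex
optimization}, arXiv:2212.05088, 2022.

\bibitem{CDOW} Y.~Cao, S.~Das, L.~Oeding, and H.-W.~van Wyk, \emph{Analysis of
the stochastic alternating least squares method for the decomposition of random
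tensors}, arXiv:2004.12530, 2020.

\bibitem{CC} J.~D.~Carroll and J.-J.~Chang, \emph{Analysis of individual
differences in multidimensional scaling via an $N$-way generalization of
``Eckart--Young'' decomposition}, Psychometrika, 35 (1970), pp.~283--319.

\bibitem{HINW} N.~Hu, M.~A.~Iwen, D.~Needell, and R.~Wang, \emph{Convergence of
the alternating least squares algorithm for CP tensor decompositions},
arXiv:2505.14037, 2025.

\bibitem{JNS} P.~Jain, P.~Netrapalli, and S.~Sanghavi, \emph{Low-rank matrix
completion using alternating minimization}, in Proceedings of the 45th ACM
Symposium on Theory of Computing, 2013, pp.~665--674.

\bibitem{KB} T.~G.~Kolda and B.~W.~Bader, \emph{Tensor decompositions and
applications}, SIAM Rev., 51 (2009), pp.~455--500.

\bibitem{MHK} T.~Maehara, K.~Hayashi, and K.~Kawarabayashi, \emph{Expected tensor
decomposition with stochastic gradient descent}, in Proceedings of the 30th AAAI
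Conference on Artificial Intelligence, 2016.

\bibitem{VKL} S.~Vansover-Hager, T.~Koren, and R.~Livni, \emph{Rapid overfitting
of multi-pass stochastic gradient descent in stochastic convex optimization},
arXiv:2505.08306, 2025.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge
University Press, 2018.

\bibitem{XY} Y.~Xu and W.~Yin, \emph{Block stochastic gradient iteration for
convex and nonconvex optimization}, SIAM J. Optim., 25 (2015), pp.~1686--1716.
\end{thebibliography}

\end{document}
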